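# The Rate of Diagnostic-Driven SGD: Batch Size versus Step Length

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

With step length $\gamma$ and batch size $\tau$, SGD saturates at a squared error of order $\gamma/\tau$. Raising the batch size and lowering the step length are therefore often treated as interchangeable (Smith et al., 2018). A convergence diagnostic decides when to do either. If the diagnostic is an oracle that knows the bias and the variance, both choices give error $O(1/N)$ after $N$ gradient evaluations. This was shown by Pesme et al. (2020) for step lengths and by Harshvardhan (2021) for batch sizes. The latter also runs both controls with the distance based test of Pesme et al. and with a gradient norm test, and concludes that the two controls are equivalent. An analysis of the distance based test for strongly convex functions is left open there.

Existing theory for implementable diagnostics mostly concerns a single test (Chee and Toulis, 2018; Li and Xie, 2025). Pesme et al. show that Pflug's statistic behaves like a random walk at small step lengths, and support their own test by a computation of its mean on quadratics. Sordello et al. (2024) prove convergence under a splitting test and leave the rate open. Prescribed geometric batch growth (Friedlander and Schmidt, 2012) is efficient only if it is matched to the strong convexity constant. Other methods avoid this constant by averaging (Polyak and Juditsky, 1992), by restarts that cost double-logarithmic factors (Carmon and Hinder, 2022), or by using a variance bound (Jastrzębski, 2026). To our knowledge, no rate is known for SGD driven by the distance based test.

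We ask whether the equivalence survives when the oracle is replaced by the real test. Suppose that each alarm multiplies the batch size by $r$, divides the step length by $s$, and multiplies the burn-in time by $u\le s$. We show that on smooth strongly convex finite sums with noise, the squared error of the last iterate decays as $N^{-\alpha}$, where

$$\alpha=\frac{\log(ru)}{\log(rs)}.$$

The upper bound (Theorem 6) holds in expectation, has no logarithmic factor, and requires $1<ru<r_c$. The constant $r_c$ is explicit and does not depend on the problem. The lower bound (Theorem 10) holds almost surely, up to logarithms, on every such problem whenever $u<s$. The value of $r_c$ cannot be improved (Theorem 11).

The least squares experiment of Harshvardhan (2021) uses test parameters for which $r_c=17+12\sqrt2\approx33.97$. With those parameters and a fixed burn-in, three ways of dividing $\gamma/\tau$ by four give three different rates.

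| Action at each alarm | Squared error |
|---|---|
| Batch size $\times4$ | $O(1/N)$ |
| Batch size $\times2$, step length $\div2$ | $N^{-1/2+o(1)}$ |
| Step length $\div4$ | at least $(\log N)^{-C}$ |

Sections 2 and 3 give the setting. Sections 4 and 5 prove the upper bound, Section 6 proves the lower bound, and Section 7 treats special cases and the gradient norm test.

## 2 Problem Setting

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$. A batch $B$ consists of $\tau$ independent uniform indices, and $f_B$ is the corresponding average. Write $G_B(x)=x-\gamma\nabla f_B(x)$.

The test has an integer spacing $q\ge2$ and a slope threshold $\theta\in(0,2)$. Put $Q=q^{\theta/2}\in(1,q)$. Fix integers $\tau_0,m_0\ge1$ and reals $r,s,u\ge1$ with $u\le s$ and $rs>1$.

**Algorithm 1** (SGD with the distance based diagnostic). Given $X_0$, run the following for phases $k=0,1,\dots$

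1. Set $\gamma=\gamma_k=\gamma_0s^{-k}$, $\tau=\tau_k=\lceil\tau_0r^k\rceil$, $m=m_k=\lceil m_0u^k\rceil$, and $t_j=mq^j$.
2. From $x_0=X_k$, iterate $x_{t+1}=G_{B_t}(x_t)$ with fresh batches. Let $D(t)=\|x_t-x_0\|$.
3. Raise an alarm at the first $T=t_j$, $j\ge1$, with $D(t_j)<Q\,D(t_{j-1})$. Set $X_{k+1}=x_T$.

The alarm condition says that the log-log slope of $D^2$ is below $\theta$. The case $r=u=1$ is the method of Pesme et al. (2020). The case $s=u=1$ is ExpBatch (Harshvardhan, 2021) with sampling with replacement, under which its update becomes $\tau\leftarrow r\tau$.

**Definition 1.** *The iterate $x(N)$ is the first one whose computation has used at least $N$ gradient evaluations in total.*

## 3 Assumptions

**Assumption 1.** *Each $f_i$ is convex and $L$-smooth, and $0<\gamma_0\le1/(2L)$.*

**Assumption 2.** *$f$ is $\mu$-strongly convex and has a Hessian $H$ at its minimizer $x^\star$.*

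**Assumption 3.** *The matrix $\Sigma=\frac1n\sum_i\nabla f_i(x^\star)\nabla f_i(x^\star)^\top$ is not zero.*

These hold throughout, and we take $x^\star=0$. Constants $c,C>0$ may depend on the problem and on the inputs of the algorithm. They do not depend on $k$, on $N$, or on the point at which a phase starts. We write $\|Y\|_p=(\mathbb E\|Y\|^p)^{1/p}$.

When studying one phase, we condition on its starting point $x$ and continue its recursion past $T$ with the same parameters. Let $y_t$ be gradient descent from $x$ with step $\gamma$, and put

$$e_t=x_t-y_t,\qquad \nu=\sqrt{\gamma/\tau}.$$

Note that $\gamma m\le C$, because $u\le s$. We use the standard bounds

$$(1-\gamma L)^t\|x\|\le\|y_t\|\le(1-\gamma\mu)^t\|x\|.\tag{1}$$

Every $G_B$ is injective, since $\gamma L<1$. Cocoercivity gives

$$\|G_Bx-G_By\|^2\le\|x-y\|^2-\gamma\langle\nabla f_B(x)-\nabla f_B(y),x-y\rangle.$$

Hence $G_B$ is nonexpansive, and for $p\ge2$,

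$$\mathbb E\|G_Bx-G_By\|^p\le(1-\gamma\mu)\|x-y\|^p.\tag{2}$$

**Lemma 1.** *For $p\ge2$,*

$$\|e_t\|_p\le C_p(1+\|x\|)\,\nu\sqrt{\min(\gamma t,1)},\qquad \|x_t\|_p\le e^{-\gamma\mu t/p}\|x\|+C_p\nu .$$

*Proof.* For the first bound we may take $p\ge4$. Write $e_{t+1}=a+b$, with $a=G_Bx_t-G_By_t$ and $b=\gamma(\nabla f(y_t)-\nabla f_B(y_t))$. The vector $b$ is centered and independent of the past. The Marcinkiewicz–Zygmund inequality gives $\|b\|_p\le C_p\beta$, where $\beta=\gamma(1+\|x\|)/\sqrt\tau$. By Taylor's formula,

$$\|a+b\|^p\le\|a\|^p+p\langle\|a\|^{p-2}a,b\rangle+C(\|a\|^{p-2}\|b\|^2+\|b\|^p).$$

In the conditional expectation of the inner product we may subtract $\|e_t\|^{p-2}e_t$ from the first argument. Since $\|a\|\le\|e_t\|$ and $\|a-e_t\|\le\gamma L\|e_t\|$, this term contributes at most

$$C\gamma\beta\|e_t\|^{p-1}\le\tfrac{\gamma\mu}2\|e_t\|^p+C\beta^2\|e_t\|^{p-2}.$$

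By (2), $M_t=\mathbb E\|e_t\|^p$ therefore satisfies $M_0=0$ and

$$M_{t+1}\le(1-\gamma\mu/2)M_t+C\beta^2M_t^{1-2/p}+C\beta^p .$$

Induction gives $M_t\le(C'\beta^2t)^{p/2}$. Young's inequality gives $M_{t+1}\le(1-\gamma\mu/4)M_t+C\gamma(\beta^2/\gamma)^{p/2}$, so also $M_t\le(C'\beta^2/\gamma)^{p/2}$. This proves the first bound.

For the second, use (2) to compare with the run from $0$ on the same batches, and apply the first bound to that run. □

## 4 Length of a phase

We first show that alarms are not late. This needs the iterates to be spread out at the scale $\nu$.

**Lemma 2.** *For every $\eta>0$ there are $\delta,C_\eta>0$ such that, in every phase and for all $x,z\in\mathbb R^d$,*

$$\gamma t\ge C_\eta\log(2+\|x\|)\quad\Longrightarrow\quad\mathbb P(\|x_t-z\|\le\delta\nu)\le\eta.$$

*Proof.* Consider large $k$ first. Fix $\varepsilon\in(0,1)$ and put $\ell=\lceil\varepsilon/\gamma\rceil$. Since $\nu\to0$, Lemma 1 gives $\mathbb P(\|x_{t-\ell}\|>\varepsilon)\le\varepsilon$ when $C_\eta$ and $k$ are large.

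Condition on a value of $x_{t-\ell}$ of norm at most $\varepsilon$, and restart the notation $x_i,y_i,e_i$ there. Then

$$-\frac{e_\ell}\gamma=\sum_{i<\ell}\nabla f_{B_i}(0)+\sum_{i<\ell}\big[\nabla f_{B_i}(x_i)-\nabla f_{B_i}(y_i)\big]+\sum_{i<\ell}\big[\nabla f_{B_i}(y_i)-\nabla f_{B_i}(0)-\nabla f(y_i)\big].$$

The last two sums have $L^2$ norm at most $C\varepsilon\sqrt{\ell/\tau}$. For the middle sum this follows from Lemma 1, $e_0=0$ and $\gamma(\ell-1)\le\varepsilon$. The final sum has independent centered terms of variance at most $L^2\varepsilon^2/\tau$.

Thus $e_\ell=-\nu\sqrt{\gamma\ell}\,(W+R)$, where $\|R\|_2\le C\varepsilon$ and $W$ is a normalized sum of $\ell\tau$ i.i.d. vectors with covariance $\Sigma$. We have $\mathbb P(\|R\|>\sqrt\varepsilon)\le C\varepsilon$. Outside this event, ending within $\varepsilon\nu$ of $z$ confines $W$ to a fixed ball of radius $2\sqrt\varepsilon$. By Berry–Esseen in a direction of positive variance, that has probability at most $C\sqrt\varepsilon+C/\sqrt{\ell\tau}$. As $\ell\tau\to\infty$, a small $\varepsilon$ settles all large $k$.

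Now fix one of the finitely many remaining phases. As in Dieuleveut et al. (2020), the contraction (2) gives a stationary law $\pi$ with finite second moment. It also gives a coupling with $Y\sim\pi$ for which $\|x_t-Y\|_2\le Ce^{-\gamma\mu t/2}(1+\|x\|)$. It suffices to show that $\pi$ has no atoms, since small balls then have uniformly small mass.

We use the classical maximal atom argument. Suppose there are atoms, and let $F$ be the finite set of those with largest mass. Stationarity and injectivity give $F\subseteq G_B(F)$ for every batch, so each $G_B$ permutes $F$. Summing (2) over pairs in $F$ shows that $F$ is a single point. All $\nabla f_i$ vanish at that point, contradicting Assumption 3. □

Fix $\varepsilon_0\in(0,1)$ with $1+\varepsilon_0<Q(1-\varepsilon_0)$. By the triangle inequality,

$$x\ne0\ \text{ and }\ \|x_{t_{j-1}}\|,\|x_{t_j}\|\le\varepsilon_0\|x\|\quad\Longrightarrow\quad T\le t_j.\tag{3}$$

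The noise seen by the test is measured by

$$Z=\sum_{j\ge0}\mathbf 1\{T\ge t_j\}\frac{\|e_{t_j}\|}{\min(\gamma t_j,1)}.$$

**Lemma 3.** *For $p\ge2$, we have $\|\gamma T\|_p\le C_p$ and $\|Z\|_p\le C_p(1+\|x\|)/\sqrt{\tau m}$.*

*Proof.* Let $j_0$ be the first index with $\gamma t_{j_0}\ge1$, so that $\gamma t_{j_0}\le C$. Write $t'_i=t_{j_0+i}$. For a large integer $l$ put $K=Q^{l/2}$, and let $E$ be the event

$$\|x_{t'_i}\|\le\varepsilon_0\max(\|x\|,K\nu)\quad\text{for all } l\le i\le3l .$$

By Lemma 1, $\mathbb P(E^c)\le C_p\,l\,(e^{-\mu q^l/p}+1/K)^p$ for every $p\ge2$.

If $\|x\|\ge K\nu$, then $E$ implies $T\le t'_{l+1}$ by (3). Otherwise, on $E\cap\{T>t'_{3l}\}$,

$$D(t'_i)\le Q^{-l}D(t'_{3l})\le2\nu/K\qquad(l\le i\le2l).$$

Fix $\eta>0$. For large $l$ we have $2/K\le\delta$, the points just described have norm at most $CK$, and $\gamma(t'_{i+1}-t'_i)\ge q^l\ge C_\eta\log(2+CK)$. Lemma 2 and the Markov property bound the probability of the displayed inequalities by $\eta^l$.

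Since $p$ and $\eta$ are arbitrary, $\mathbb P(T>t'_{3l})$ decays faster than any exponential in $l$, uniformly in $k$ and $x$. This proves the first claim.

By Lemma 1, a term of $Z$ with $\gamma t_j\le1$ has $L^p$ norm at most $C_p(1+\|x\|)/\sqrt{\tau t_j}$. By Cauchy–Schwarz and Markov's inequality, any other term has norm at most $C_p(1+\|x\|)\nu\|\gamma T\|_{2p}/(\gamma t_j)$. Both series are geometric, and $\nu\le C/\sqrt{\tau m}$. □

## 5 Progress per alarm

### 5.1 The critical factor

**Definition 2.** *Let $P(z)=1+z+\dots+z^{q-1}$, and let $z_*\in(0,1)$ solve $P(z_*)=Q$. Put $\rho_*=z_*^q$ and $r_c=\rho_*^{-2}$.*

For $q=2$ and $\theta=1$ we get $z_*=\sqrt2-1$ and $r_c=17+12\sqrt2$.

On a noiseless one-dimensional quadratic, an alarm certifies that $|x|$ has shrunk by the factor $\rho_*$. In higher dimension a stiff direction can trigger the alarm while $\|x\|$ barely changes. The next inequality lets us recover the same factor in a norm that weights stiff directions heavily. Put

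$$\psi(y)=Q^2(1-e^{-y/q})^2-(1-e^{-y})^2 .$$

**Lemma 4.** *There are $\omega,c_*>0$, depending only on $q$ and $\theta$, such that $y^{2\omega}(\rho_*^2-e^{-2y})\ge c_*\psi(y)$ for all $y>0$.*

*Proof.* With $z=e^{-y/q}$ we have $\psi=(1-z)^2(P(z_*)^2-P(z)^2)$. So $\psi$ has the sign of $y-y_*$, where $y_*=-\log\rho_*$. Write

$$h(y)=\frac{\rho_*^2-e^{-2y}}{\psi(y)}=\frac{F(z)}{(1-z)^2},\qquad F(z)=\frac{z_*^{2q}-z^{2q}}{P(z_*)^2-P(z)^2}.$$

The numerator and denominator of $F$ are strictly decreasing, each with a simple zero at $z_*$. Hence $F$ extends to a smooth positive function on $[0,1]$, and

$$\frac{yh'(y)}{h(y)}=-\frac yq\,z\left(\frac{F'(z)}{F(z)}+\frac2{1-z}\right)$$

is bounded on $(0,\infty)$. For large $\omega$, the function $y^{2\omega}h(y)$ is therefore increasing. With $c_*=y_*^{2\omega}h(y_*)$ we obtain $(y^{2\omega}h(y)-c_*)\psi(y)\ge0$. □

Let $A=I-\gamma H$, $\Lambda=-\gamma^{-1}\log A$ and $|x|_\gamma=\|\Lambda^\omega x\|$. The spectrum of $\Lambda$ lies in $[\mu,2L]$, so these norms are uniformly equivalent to the Euclidean norm. They do not increase when $\gamma$ decreases.

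**Lemma 5.** *(a) There is $\rho_0<1$ such that $\|x_T\|\le\rho_0\|x\|+CZ$.*

*(b) For every $\rho>\rho_*$ there are $R,C>0$ such that*

$$|x_T|_\gamma\le\rho|x|_\gamma+CZ+C\|x\|\mathbf 1\{\|x\|>R\}.$$

*Proof.* We always have $\|x_T\|\le\|x\|+Z$. So we may assume $Z\le\delta\|x\|$, for a small constant $\delta$ of our choice.

(a) Smoothness gives $\|y_t-x+\gamma t\nabla f(x)\|\le(\gamma tL)^2\|x\|$. Also $\|\nabla f(x)\|\ge\mu\|x\|$. At any $t_j\le T$ with $\gamma t_j\le c_0\le1$, it follows that

$$\left|\frac{D(t_j)}{\gamma t_j}-\|\nabla f(x)\|\right|\le\frac{\delta+L^2c_0}{\mu}\,\|\nabla f(x)\| .$$

Since $Q<q$, no alarm occurs at such times if $c_0$ and $\delta$ are small. Thus $\gamma T>c_0$, and (1) gives (a) with $\rho_0=e^{-\mu c_0}$.

(b) Choose $R$ so that $\|\nabla f(y)-Hy\|\le\mu\delta\|y\|$ for $\|y\|\le R$. We may assume $\|x\|\le R$. Then

$$\|y_t-A^tx\|\le\gamma\mu\delta\|x\|\sum_{i\ge0}(1-\gamma\mu)^i=\delta\|x\|,$$

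so $\|x_t-A^tx\|\le2\delta\|x\|$ for $t\in\{T/q,T\}$.

Let $\lambda_i$ be the eigenvalues of $\Lambda$ and $\xi_i$ the corresponding coordinates of $x$. The alarm condition gives

$$\sum_i\xi_i^2\psi(\gamma T\lambda_i)=Q^2\|x-A^{T/q}x\|^2-\|x-A^{T}x\|^2\ge-C\delta\|x\|^2,$$

where $A^T$ denotes the $T$-th power. Applying Lemma 4 to each term,

$$(\gamma T)^{2\omega}\big(\rho_*^2|x|_\gamma^2-|A^Tx|_\gamma^2\big)\ge-C\delta\|x\|^2 .$$

As $\gamma T>c_0$, we get $|A^Tx|^2_\gamma\le(\rho_*^2+C\delta)|x|_\gamma^2$. For small $\delta$ this gives $|x_T|_\gamma\le\rho|x|_\gamma$. □

### 5.2 Convergence rates

**Theorem 6.** *Let $1<\varrho\le ru$ and $\varrho<r_c$. Then for all $N\ge1$,*

$$\mathbb E\|x(N)-x^\star\|^2\le C\,N^{-\log\varrho/\log(rs)}.$$

*In particular, the bound is $CN^{-\alpha}$ if $1<ru<r_c$.*

*Proof.* Lemmas 3 and 5(a) give

$$\|X_{k+1}\|_p\le\rho_0\|X_k\|_p+C_p\varrho^{-k/2}(1+\|X_k\|_p).$$

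Fix $\rho_1$ with $\max(\rho_0,\varrho^{-1/2})<\rho_1<1$. Then $\|X_k\|_p\le C_p\rho_1^k$ for every $p$, with the same $\rho_1$.

Next choose $\rho\in(\rho_*,\varrho^{-1/2})$, take $R$ from Lemma 5(b), and choose an integer $l$ with $\rho_1^l\le\varrho^{-1/2}$. Then

$$\big\|X_k\mathbf 1\{\|X_k\|>R\}\big\|_4\le R^{1-l}\|X_k\|_{4l}^l\le C\varrho^{-k/2}.$$

By Lemmas 3 and 5(b), the $L^4$ norm $V_k$ of $|X_k|_{\gamma_k}$ satisfies $V_{k+1}\le\rho V_k+C\varrho^{-k/2}$. Hence $\|X_k\|_4\le C\varrho^{-k/2}$.

Let $N_k$ be the cost incurred before phase $k$. By Lemma 3,

$$\|N_{k+1}\|_4\le C\sum_{i\le k}\tau_i/\gamma_i\le C(rs)^k.$$

If $N_k<N\le N_{k+1}$, then $x(N)$ is iterate number $\lceil(N-N_k)/\tau_k\rceil$ of phase $k$. This index is known when the phase starts. On $\{N_k<N\}$, Lemma 1 therefore bounds the $L^4$ norm of that iterate by $\|X_k\|_4+C(rs)^{-k/2}\le C\varrho^{-k/2}$. By Cauchy–Schwarz,

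$$\mathbb E\|x(N)\|^2\le C\sum_k\varrho^{-k}\,\mathbb P(N_{k+1}\ge N)^{1/2}\le C\sum_k\varrho^{-k}\min\Big(1,\frac{(rs)^{2k}}{N^2}\Big).$$

Since $1<\varrho<(rs)^2$, the sum has the order of its term at $k=\lceil\log N/\log(rs)\rceil$. □

## 6 False alarms

In this section $u<s$, so $g=g_k=\gamma_km_k$ is of order $(u/s)^k$ and decays exponentially. We show that the squared error stays near $1/(\tau m)$, the resolution of the first test, instead of reaching the saturation level $\gamma/\tau$.

We measure time in units of $m$. For $v\in\{0,\frac1m,\frac2m,\dots\}$ put

$$w=\sqrt{\tau m}\,\|x\|,\qquad U_v=\frac{\sqrt{\tau m}}g(x-x_{vm}),\qquad S_v=\sqrt{\frac\tau m}\sum_{i<vm}\nabla f_{B_i}(0).$$

The centered random walk $S_v$ has covariance $v\Sigma$. Let $\Xi=\sup_v\|S_v\|/(1+v)$. Doob's inequality on dyadic blocks gives $\mathbb P(\Xi>y)\le C/y^2$.

By smoothness, $\|U_v-S_v\|\le Lv(w+g\max_{v'\le v}\|U_{v'}\|)$. So for $1\le\ell\le1/(2Lg)$,

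$$\max_{v\le\ell}\|U_v\|\le C\ell(\Xi+w),\qquad\max_{v\le\ell}\|U_v-S_v\|\le C\ell(w+g\ell\,\Xi).\tag{4}$$

When $w$ is small, the test sees a random walk and the phase ends almost at once.

**Lemma 7.** *There is $c_2>0$ such that the following holds for all large $\ell$, uniformly in $k$. If $w\le\ell^{-2}$ and $g\le\ell^{-4}$, then with probability at least $1-C\ell^{-c_2}$,*

$$\sqrt{\tau m}\,\max_{t\le T}\|x_t-x\|\le g\ell^3 .$$

*Proof.* Discard the event $\Xi>\ell$. By (4), $\|U_v-S_v\|\le1$ and $\|U_v\|\le\ell^3$ for $v\le\ell$. It remains to find an alarm before rescaled time $\ell$. Consider

$$A_j=\Big\{\|S_{q^{j+1}}\|\ge q^{(j+1)/2},\ \ \|S_{q^{j+2}}-S_{q^{j+1}}\|<\tfrac{Q-1}2\,q^{(j+1)/2}\Big\}.$$

If $j$ exceeds a constant and $q^{j+2}\le\ell$, then $A_j$ implies $\|U_{q^{j+2}}\|<Q\|U_{q^{j+1}}\|$. The phase has then ended by time $\ell$.

Given the past at time $q^j$, the event $A_j$ has probability at least $c>0$ for large $j$. Indeed, the next two increments are independent normalized sums of at least $q^j$ i.i.d. vectors, so the central limit theorem applies uniformly in $k$. Fix a direction of positive variance. With probability bounded below, the first increment has size at least $q^{(j+1)/2}$ in that direction, with the same sign as $S_{q^j}$. The second lies in the required ball with probability bounded below.

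Using every second $j$, the probability that no such $A_j$ occurs is at most $(1-c)^{\frac12\log_q\ell-C}$. □

When $w$ is not small, a phase gains at most a constant factor.

**Lemma 8.** *There is $c_1>0$ such that, if $w\ge g^{1/4}$, then $\min_{t\le T}\|x_t\|\ge c_1\|x\|$ with probability at least $1-C2^{-k}$.*

*Proof.* Let $j\ge1$ be the first index with $e^{-\mu\gamma t_{j-1}}\le\varepsilon_0/2$. Then $\gamma t_j\le C$. By (1), there is $c_1\in(0,\varepsilon_0/2]$ such that $\|y_t\|\ge2c_1\|x\|$ for $t\le t_j$.

We have $\nu=\sqrt g\,\|x\|/w$ and $\nu\le\sqrt g$. Lemma 1 thus gives $\|e_t\|_p\le C_pg^{1/4}\|x\|$, and

$$\mathbb P\Big(\max_{t\le t_j}\|e_t\|>c_1\|x\|\Big)\le C_p\,g^{p/4}/\gamma\le C2^{-k}$$

for a large fixed $p$. Outside this event, (3) gives $T\le t_j$, and the claim follows. □

The last lemma will stop the short phases from converging to $x^\star$ by accident.

**Lemma 9.** *For each $M$ there are $c_M,\delta_M>0$ such that, for large $k$ and $w\le\delta_M$,*

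$$\mathbb P\big(\sqrt{\tau m}\,\|x_T\|\ge Mg\big)\ge c_M.$$

*Proof.* The increments $\zeta_i=S_{i+1}-S_i$, $i=0,1,\dots$, are i.i.d. If $ru=1$, their law does not depend on $k$ and has an atom $\bar\zeta\ne0$. Otherwise it tends to $\mathcal N(0,\Sigma)$, and we take $\bar\zeta\neq0$ in the support of this limit. Choose $0<\delta\le1/(6q+6)$ with

$$\frac{1+3\delta}{1-2\delta}<Q<q\,\frac{1-2\delta}{1+2\delta}.$$

Let $\ell$ be a large fixed power of $q$, and consider the event

$$\|\zeta_i-\bar\zeta\|<\delta\|\bar\zeta\|\ \ (i<\ell),\qquad\|S_{q\ell}-S_\ell\|\le\delta\ell\|\bar\zeta\|,\qquad\Xi\le g^{-1/2}.$$

The first condition has probability bounded below for large $k$. The second is independent of it and has probability at least $1/2$ by Chebyshev's inequality. The third fails with probability $o(1)$.

On this event, for small $\delta_M$ and large $k$, (4) gives

$$\|U_v-v\bar\zeta\|\le2\delta v\|\bar\zeta\|\quad(v=1,\dots,\ell),\qquad\|U_{q\ell}-\ell\bar\zeta\|\le3\delta\ell\|\bar\zeta\|.$$

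So the first alarm is at rescaled time $q\ell$.

Apply this to both $\ell$ and $q\ell$, with $\ell\|\bar\zeta\|\ge4M$. Then $U_{T/m}$ lands with probability bounded below in each of two balls, whose distance apart is at least $\ell\|\bar\zeta\|/2\ge2M$. One of these balls is at distance at least $M$ from $\sqrt{\tau m}\,x/g$. □

**Theorem 10.** *If $u<s$, there is a deterministic $C$ such that almost surely, for all large $N$,*

$$\|x(N)-x^\star\|^2\ge N^{-\alpha}(\log N)^{-C}.$$

*Proof.* Let $\mathcal F_k$ be the history before phase $k$. Put

$$w_k=\sqrt{\tau_km_k}\,\|X_k\|,\qquad b=2/c_2,\qquad \Gamma_k=\sum_{i\ge k}g_ii^{3b}.$$

The sequence $\Gamma_k$ decays exponentially, and $\tau_km_k$ is nondecreasing.

*Step 1: almost surely $w_k>\Gamma_k$ infinitely often.* Let $\ell_i=\ell_0i^b$ for $i\ge1$. Take $\ell_0$ so large that Lemma 7 applies to these values and its failure probabilities sum to at most $1/2$. Choose $M$ with $\sum_{i\ge1}g_{k+i}\ell_i^3\le Mg_k/2$ for all $k$. For large $k$, we have $\Gamma_k\le\delta_M$, and $\Gamma_{k+i}\le\ell_i^{-2}$ and $g_{k+i}\le\ell_i^{-4}$ for every $i\ge1$.

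Let $E_k=\{w_i\le\Gamma_i\text{ for all }i\ge k\}$, and suppose $w_k\le\Gamma_k$. By Lemma 9, $w_{k+1}\ge Mg_k$ with probability at least $c_M$. Given this, with probability at least $1/2$, every phase $k+i$ that starts with $w_{k+i}\le\Gamma_{k+i}$ obeys the conclusion of Lemma 7 with $\ell_i$.

In that case $E_k$ would force $w_{k+i}\ge Mg_k/2$ for all $i\ge1$, contradicting $\Gamma_{k+i}\to0$. Hence $\mathbb P(E_k\mid\mathcal F_k)\le1-c_M/2$ for all large $k$. Since $E_{k'}\subseteq E_k$ for $k'\le k$, Lévy's zero-one law gives $\mathbb P(E_{k'})=0$ for every $k'$.

*Step 2: a lower bound in each phase.* Apply the Borel–Cantelli lemma, Lemma 7 with $\ell=k^b$, and Lemma 8. Almost surely, every phase with large $k$ has $\Xi\le k$ and satisfies the following.

- If $w_k\le k^{-2b}$, then $\sqrt{\tau_km_k}\,\|x_t\|\ge w_k-(\Gamma_k-\Gamma_{k+1})$ for all $t\le T$.
- If $w_k>k^{-2b}$, then $\sqrt{\tau_km_k}\,\|x_t\|\ge c_1k^{-2b}$ for all $t\le T$.

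By Step 1, choose a large $k_1$ with $w_{k_1}>\Gamma_{k_1}$. Induction gives

$$w_k-\Gamma_k\ge\min\big(w_{k_1}-\Gamma_{k_1},\ c_1k^{-2b}/2\big)\qquad(k\ge k_1).$$

Consequently, for all $k$ beyond some random $k_2$,

$$\sqrt{\tau_km_k}\,\|x_t\|\ge k^{-2b-1}\qquad(t\le T).\tag{5}$$

*Step 3: cost.* Call iterate $t$ of a phase $k\ge k_2$ *late* if $\gamma_kt>k^{-2b-4}$. For an iterate that is not late, (4) and (5) give

$$\frac{\|x_t-X_k\|}{\|X_k\|}\le Ck^{-2b-4}\,\frac{k+w_k}{w_k}\le Ck^{-2}.$$

Enlarge $k_2$ so that $\prod_{k\ge k_2}(1-Ck^{-2})\ge1/2$, with all factors positive. Take $N$ large.

If no late iterate occurs up to $x(N)$, then $\|x(N)\|\ge\|X_{k_2}\|/2>0$. Otherwise let the last one belong to phase $k$. The norm of $x(N)$ is at least half of its norm, so (5) gives

$$\|x(N)\|^2\ge c\,(ru)^{-k}k^{-4b-2}.$$

Reaching that late iterate costs at least $c(rs)^kk^{-2b-4}$. The cost of $x(N)$ is at most $CN$, since consecutive batch sizes have bounded ratio. Hence $k\le C\log N$ and $(ru)^k=(rs)^{\alpha k}\le N^\alpha(\log N)^C$. □

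Together, Theorems 6 and 10 show that for $u<s$ and $1<ru<r_c$,

$$\lim_{N\to\infty}\frac{\log\mathbb E\|x(N)-x^\star\|^2}{\log N}=-\frac{\log(ru)}{\log(rs)}.$$

## 7 Corner Cases

### 7.1 Constant Step Size

Take $s=u=1$. By Theorem 6, ExpBatch with the distance based test has the oracle's order $O(1/N)$ for every $1<r<r_c$. It needs no knowledge of $\mu$, the noise level, the initial error or the horizon. For $r>r_c$, the theorem gives every exponent below $\log r_c/\log r$. This is the exact worst-case exponent.

**Theorem 11.** *Let $s=u=1$, $r>r_c$ and $\beta>\log r_c/\log r$. For any $\gamma_0,\tau_0,m_0$, there are a one-dimensional least squares problem satisfying our assumptions and a starting point such that $\mathbb E|x(N)|^2\ge cN^{-\beta}$ for all $N$.*

*Proof.* Take $f_\pm(x)=\frac\lambda2(x\mp1)^2$. Then $x_{t+1}=ax_t+\gamma\lambda\xi_t$, where $a=1-\gamma\lambda$ and $\xi_t$ is the mean of $\tau$ random signs.

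Choose $z\in(z_*^q,z_*)$ and $\rho<z^q$, with $\rho$ so close to $\rho_*$ that $r\rho^2>1$ and $\rho^2\ge r^{-\beta}$. Choose $j$ with $z^{1/t_j}\ge1/2$, and choose $\lambda$ so that $a=z^{1/t_j}$.

Without noise, $D(t_{i+1})/D(t_i)=P(a^{t_i})$. This exceeds $Q$ for $i<j$ and is below $Q$ for $i=j$. So the phase ends at $t_{j+1}$ and multiplies $x$ by $z^q$.

These inequalities are strict and scale invariant. Hence there is $\delta>0$ such that, if $|\xi_t|\le\delta|X_k|$ for all $t\le t_{j+1}$, the phase ends at the same time and all its iterates satisfy $|x_t|\ge\rho|X_k|$. By Chebyshev's inequality, the probability that this noise condition ever fails is at most

$$C X_0^{-2}\sum_k(r\rho^2)^{-k},$$

which is below $1/2$ for large $X_0$. If it never fails and $x(N)$ is in phase $k$, then $|x(N)|\ge\rho^{k+1}|X_0|$ and $N\ge r^{k-1}$. □

### 7.2 Constant Batch Size

Take $r=1$. With a fixed burn-in we have $\alpha=0$. By Theorem 10, the squared error is eventually at least $(\log N)^{-C}$, on every problem satisfying our assumptions and for every choice of $q,\theta,s,m_0$.

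Theorem 6 also gives a repair: the choice $u=s<r_c$ restores $O(1/N)$. Lengthening phases in inverse proportion to the step length is a familiar device (Bottou et al., 2018; Sordello et al., 2024). Theorem 10 shows that for this test every smaller factor $u<s$ loses a power of $N$.

### 7.3 Gradient Norm Test

The test of Harshvardhan (2021) raises an alarm at $t_j$ if the norm of the stochastic gradient at $t_{j-1}$ is less than $Q$ times its norm at $t_j$. It has no problem-independent safe growth factor.

**Proposition 12.** *Use this test in Algorithm 1, with $u=1$ and the other parameters fixed. If $s=1$, then for every $\beta>0$ some problem and starting point have $\mathbb E|x(N)|^2\ge cN^{-\beta}$. If $s>1$, some problem and starting point have $\inf_N|x(N)|>0$ on every sample path.*

*Proof.* Use the functions $f_\pm$ with small $\lambda$. Without noise, the ratio at the first test is $a^{-(t_1-t_0)}<Q$, so the first test raises an alarm. The phase takes at most $t_1+1$ steps.

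For $s=1$, repeat the proof of Theorem 11 with $\rho<a^{t_1+1}$. This $\rho$ can be made arbitrarily close to $1$.

For $s>1$, note that $|\xi_t|\le1$. There is thus a constant $K$ such that, whenever $|X_k|\ge K$, the first test raises an alarm and each step multiplies $|x|$ by at least $1-2\gamma_k\lambda$. The product $\Pi=\prod_k(1-2\gamma_k\lambda)^{t_1+1}$ is positive. Starting from $|X_0|\ge K/\Pi$ keeps $|x|\ge K$ forever. □

## 8 Conclusion

Batch size and step length have the same effect on the saturation level, but only the batch size improves what the first test of a phase can resolve. Harshvardhan (2021) pairs two basic tests with two controls under a fixed burn-in. Of these four methods, only batch growth with the distance based test attains $O(1/N)$ on all problems in our class, and its growth factor has the sharp limit $r_c$.

The exponents and $r_c$ do not depend on the problem. The multiplicative constants do, and we have not tracked them. We also leave open the boundary case $r=r_c$, the exact logarithmic rate under pure step length control, non-integer spacings $q$, and sampling schemes in which the batch eventually becomes the full dataset.
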